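\documentclass[10pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, mathtools, bm, amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{con}{Condition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\Spp}{\mathcal{S}_{++}^p}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Short Proof of the Breakdown Bounds \\ for $M$-Estimation with Precision Structure Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikai, Goto, and Tsukuda introduced an $M$-estimator of scatter with a shrunken precision matrix and bounded its additive finite sample breakdown point from both sides.
Their proof treats existence and boundedness separately, and follows the limiting direction of every outlier.
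We give a shorter proof, which deletes the outliers from the estimating equation.
The remaining matrix inequality involves only the clean data, and its trace yields existence and boundedness together, under fewer assumptions.
A second short estimate closes the gap between the two bounds and determines the breakdown point exactly.
\end{abstract}

\section{Introduction}
Many procedures in multivariate analysis start from an estimated scatter matrix and inherit its sensitivity to outliers.
The $M$-estimators of Maronna \cite{M76} and Tyler \cite{T87} are standard robust choices, but in dimension $p$ they tolerate an outlier ratio of at most $1/p$ \cite{DT05, T8614}.
Regularization can remove this limitation \cite{TYN23}.

Nikai, Goto, and Tsukuda \cite{NGT26} regularize the precision matrix inside the weights.
For a weight function $w(\cdot)$ and a shrinkage coefficient $\alpha>0$, their estimator is a positive definite solution of
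\begin{equation}\label{eq:est}
V=\frac1n\sum_{i=1}^n w\left(\bm{x}_i^\top\{V^{-1}+\alpha I_p\}\bm{x}_i\right)\bm{x}_i\bm{x}_i^\top .
\end{equation}
Let $\kappa\coloneqq\sup_s sw(s)$.
Their main result \cite[Theorem~4.1]{NGT26} concerns the Additive finite sample Breakdown Point (AdBP for short).
It places the onset of breakdown between the outlier ratios $1-p/\kappa-(p-1)/n$ and $1-p/\kappa$.

The proof in \cite{NGT26} has two main parts.
The first is an existence theorem, obtained by Maronna's decreasing iteration.
The second bounds the smallest eigenvalue by the method of Tyler \cite[Lemma~3.2]{T8614}.
It extracts limits of the normalized precision matrices and of the directions of all outliers, sorts the observations according to the kernel of the limiting matrix, and combines two trace identities with a rank count.
We know of no other proof of this theorem.
The closest recent work is that of Ayadi, Bouchard, and Pascal \cite{ABP26} on unpenalized $t$-likelihoods.
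They combine the decreasing iteration with a trace over the vanishing eigenvalues to obtain existence under a condition of Kent--Tyler type \cite{KT91}, but they do not treat contamination.

In this paper, we show that the second part is unnecessary.
Each outlier adds a positive semidefinite term to the estimating equation.
Deleting these terms leaves an inequality in which the positions of the outliers do not occur.
Every contaminated solution satisfies this inequality, and so does every term of the decreasing iteration.
One lower bound therefore gives both existence and robustness, and the trace argument already needed for existence supplies that bound.
The iteration and the trace argument are Maronna's; the simplification lies in applying them to this inequality.
The same reduction, with a logarithmic weight in the trace, shows that the AdBP equals $1-n/\lceil n\kappa/p\rceil$.

Section~\ref{sec:pre} fixes the setting.
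Sections~\ref{sec:ex} and~\ref{sec:rob} state the results on existence and robustness.
Section~\ref{sec:proof} contains the proofs, which rely on no result of the papers cited.
Both theorems of \cite{NGT26} are proved in Subsections~\ref{ss:1}--\ref{ss:3}, and the other two subsections serve only to obtain the exact value.
Section~\ref{sec:con} concludes.

\textit{Notations:}
We write $\Spp$ for the set of $p\times p$ positive definite symmetric matrices, $\preceq$ for the L\"owner order, and $\lambda_1(V)\ge\dots\ge\lambda_p(V)$ for the eigenvalues of $V$.
A hyperplane is a linear subspace $H\subset\mathbb{R}^p$ of dimension $p-1$, and $H^c$ is its complement.
All measures are finite Borel measures on $\mathbb{R}^p$, and $\delta_{\bm{x}}$ is the unit mass at $\bm{x}$.
The relation $P\ge\mu$ means that $P-\mu$ is a nonnegative measure.
We put $[n]\coloneqq\{1,\dots,n\}$.

\section{Preliminaries}\label{sec:pre}
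\subsection{Formulation of the problem}
Fix $\alpha>0$ and a dataset $\mathrm{X}=(\bm{x}_1,\dots,\bm{x}_n)$ in $\mathbb{R}^p$ with $n>p$.
We assume that $\mathrm{X}$ is in general position, that is, any $p$ of its points are linearly independent.
This holds almost surely under the continuous elliptical model of \cite{NGT26}.
The following condition, labeled as in \cite{NGT26}, is in force throughout.

\begin{con}\label{con}
\mbox{}
\begin{itemize}
\item[(A)] $w:[0,\infty)\to[0,\infty)$ is continuous and nonincreasing.
\item[(B)] $\psi(s)\coloneqq sw(s)$ has a finite supremum $\kappa$.
\item[(C)] $\psi$ is nondecreasing.
\item[(E)] $\kappa>p$.
\end{itemize}
\end{con}

Thus $\psi(s)\to\kappa>0$ as $s\to\infty$, and (A) then shows that $w$ is positive everywhere.

\begin{remark}
Both theorems of \cite{NGT26} also assume that
\begin{itemize}
\item[(F)] $P(H)<1-p/\kappa$ for every hyperplane $H$,
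\end{itemize}
where $P$ is the underlying distribution; this implies (E).
We need neither their condition (D), which requires $\psi$ to increase strictly below $\kappa$, nor their assumption $\kappa>n(p-1)/(n-p)$.
Their proofs use $\alpha>0$, as ours do; the case $\alpha=0$ is Maronna's estimator.
\end{remark}

\subsection{Characterization of the estimator}
For $V\in\Spp$ and a measure $\mu$, put $d_V(\bm{x})\coloneqq\bm{x}^\top V^{-1}\bm{x}$ and
\[
F_\mu(V)\coloneqq\int w\left(d_V(\bm{x})+\alpha\|\bm{x}\|^2\right)\bm{x}\bm{x}^\top\,\mu(\mathrm{d}\bm{x}).
\]
The integrand is bounded, since (A) and (B) give
\begin{equation}\label{eq:bdd}
w\left(d_V(\bm{x})+\alpha\|\bm{x}\|^2\right)\|\bm{x}\|^2\le w\left(\alpha\|\bm{x}\|^2\right)\|\bm{x}\|^2\le\kappa/\alpha .
\end{equation}
We call $V\in\Spp$ a \emph{solution} for $\mu$ if $V=F_\mu(V)$, and a \emph{supersolution} for $\mu$ if $V\succeq F_\mu(V)$.
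Equation~\eqref{eq:est} asks for a solution for the empirical measure.
Multiplying by $V^{-1}$ and taking the trace, we see that a supersolution satisfies
\begin{equation}\label{eq:trace}
p\ge\int_{\bm{x}\ne\bm{0}}\psi\left(d_V(\bm{x})+\alpha\|\bm{x}\|^2\right)\frac{d_V(\bm{x})}{d_V(\bm{x})+\alpha\|\bm{x}\|^2}\,\mu(\mathrm{d}\bm{x}),
\end{equation}
with equality for a solution.

\subsection{Additive finite sample breakdown point}
Append $m$ arbitrary points $\mathrm{Y}=(\bm{y}_1,\dots,\bm{y}_m)$ to $\mathrm{X}$, so that the outlier ratio is $\varepsilon_m\coloneqq m/(n+m)$.
The empirical measure of the resulting dataset $\mathrm{Z}$ is
\[
P_{\mathrm{Z}}=\mu_m+\frac1{n+m}\sum_{j=1}^m\delta_{\bm{y}_j},
\qquad\text{where}\quad
\mu_m\coloneqq\frac1{n+m}\sum_{i=1}^n\delta_{\bm{x}_i}.
\]
The estimator \emph{breaks down} at $\varepsilon_m$ if some $P_{\mathrm{Z}}$ has no solution, or if the eigenvalues of the solutions are not bounded away from $0$ and $\infty$ as $\mathrm{Y}$ varies.
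The AdBP, denoted by $\varepsilon^*$, is the least such $\varepsilon_m$.
This agrees with the definition in \cite{NGT26} through discrepancy functions such as $\Tr[V_1V_2^{-1}+V_1^{-1}V_2]$.
Our bounds apply to all solutions, so no uniqueness statement is required.

\section{Existence of the estimator}\label{sec:ex}
The following lemma reduces existence and robustness to a single lower bound.

\begin{lem}\label{lem:red}
Let $\mu$ be a measure that is not concentrated on a hyperplane, and let $c>0$.
Suppose that every supersolution $V$ for $\mu$ satisfies $V\succeq cI_p$.
Then every probability measure $P\ge\mu$ has a solution, and all its solutions satisfy
\begin{equation}\label{eq:sand}
cI_p\preceq V\preceq(\kappa/\alpha)I_p .
\end{equation}
\end{lem}

Inequality~\eqref{eq:trace} provides such a bound and leads to an existence theorem that is uniform in the contamination.

\begin{thm}\label{thm:ex}
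Let $\mu$ be a measure with $\mu(H^c)>p/\kappa$ for every hyperplane $H$.
Then there is $c>0$, depending only on $\mu$, $w$, and $\alpha$, such that every probability measure $P\ge\mu$ has a solution, and all its solutions satisfy \eqref{eq:sand}.
\end{thm}

The choice $\mu=P$ gives \cite[Theorem~3.1]{NGT26}.

\begin{cor}
If a probability measure $P$ satisfies (F), then $V=F_P(V)$ for some $V\in\Spp$.
\end{cor}

\section{Robustness of the estimator}\label{sec:rob}
The choice $\mu=\mu_m$ leads to the breakdown bounds of \cite[Theorem~4.1]{NGT26}.

\begin{thm}\label{thm:bp}
\mbox{}
\begin{description}
\item[(1)] If $\varepsilon_m<1-p/\kappa-(p-1)/n$, then the estimator does not break down at $\varepsilon_m$.
\item[(2)] If $\varepsilon_m\ge1-p/\kappa$, then the estimator breaks down at $\varepsilon_m$.
\end{description}
\end{thm}

The next lemma covers the ratios between these bounds, with an explicit constant.
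Put $\bm{u}_i\coloneqq\bm{x}_i/\|\bm{x}_i\|$ and
\[
\Delta\coloneqq\min_{i_1<\dots<i_p}\det(\bm{u}_{i_1},\dots,\bm{u}_{i_p})^2>0 .
\]

\begin{lem}\label{lem:log}
Suppose that $\varepsilon_m<1-p/\kappa$, or equivalently $n\kappa>p(n+m)$.
Choose $\tau\ge1$ so large that $\beta\coloneqq\min_{i\in[n]}\psi(\alpha\tau\|\bm{x}_i\|^2)$ satisfies $\theta\coloneqq n\beta/\{p(n+m)\}>1$.
Then every supersolution $V$ for $\mu_m$ satisfies
\[
\lambda_p(V)\ge\frac1\alpha\exp\left(-\frac{p+\theta\log(\tau^p/\Delta)}{\theta-1}\right).
\]
\end{lem}

\begin{thm}\label{thm:exact}
Equation~\eqref{eq:est} has a solution in $\Spp$, and the estimator breaks down at $\varepsilon_m$ if and only if $\varepsilon_m\ge1-p/\kappa$.
Hence
\[
\varepsilon^*=1-\frac{n}{\lceil n\kappa/p\rceil}.
\]
\end{thm}

\begin{remark}
The bounds are displayed in \cite{NGT26} as $1-p/\kappa-(p-1)/n\le\varepsilon^*\le1-p/\kappa$.
The first inequality is Theorem~\ref{thm:bp}-(1).
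The second must be read as saying that breakdown occurs at every $\varepsilon_m>1-p/\kappa$.
This is the statement proved in \cite{NGT26}, it matches the threshold convention of \cite[Section~2.2]{T8614}, and it is contained in Theorem~\ref{thm:bp}-(2).
For the minimum over the discrete ratios $\varepsilon_m$, Theorem~\ref{thm:exact} shows that the second inequality holds literally if and only if $n\kappa/p$ is an integer.
For example, $p=2$, $n=5$, and $w(s)=5/(s+3)$ meet the assumptions of \cite{NGT26} and give $\varepsilon^*=8/13>3/5=1-p/\kappa$.
\end{remark}

\begin{remark}
For $0<\alpha<1$, a variant of \eqref{eq:est} in \cite{NGT26} uses $(1-\alpha)V^{-1}+\alpha I_p$ inside the weights.
It is equation~\eqref{eq:est} for the matrix $V/(1-\alpha)$ and the weight function $w/(1-\alpha)$.
Our results therefore apply to it with $\kappa/(1-\alpha)$ in place of $\kappa$.
\end{remark}

\section{Proofs}\label{sec:proof}
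\subsection{Proof of Lemma~\ref{lem:red}}\label{ss:1}
The iteration below is that of Maronna \cite{M76}, which is also used in \cite{NGT26}.

\begin{proof}
From $P\ge\mu$ and \eqref{eq:bdd}, we have
\[
F_\mu(V)\preceq F_P(V)\preceq(\kappa/\alpha)I_p\qquad(V\in\Spp).
\]
Hence every supersolution for $P$ is a supersolution for $\mu$, and is bounded below by $cI_p$.
In particular, all solutions for $P$ satisfy \eqref{eq:sand}.

The map $F_P$ takes values in $\Spp$, because $w>0$ and $P$ is not concentrated on a hyperplane.
It preserves the order $\preceq$, because inversion and $w$ both reverse order.
It is continuous by \eqref{eq:bdd} and bounded convergence.
Set $V_0\coloneqq(\kappa/\alpha)I_p$ and $V_{k+1}\coloneqq F_P(V_k)$.
Then $V_1\preceq V_0$, and so $V_{k+1}\preceq V_k$ for all $k$.
Each $V_k$ is thus a supersolution for $P$, which gives $V_k\succeq cI_p$.
The decreasing sequence therefore converges in $\Spp$, and its limit is a solution by continuity.
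\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex}}\label{ss:2}
We apply the trace argument of \cite{M76, NGT26} to arbitrary supersolutions.
The bound through a single eigenvector is also used in \cite[Lemma~3]{ABP26}.

\begin{proof}
By Lemma~\ref{lem:red}, it is enough to exclude a sequence of supersolutions $V_k$ for $\mu$ with $\lambda_p(V_k)\to0$.
Given such a sequence, let $\bm{v}_k$ be a unit eigenvector for $\lambda_p(V_k)$, and pass to a subsequence with $\bm{v}_k\to\bm{v}$.
For $\bm{x}$ outside the hyperplane $H\coloneqq\bm{v}^\perp$,
\[
d_{V_k}(\bm{x})\ge\frac{(\bm{v}_k^\top\bm{x})^2}{\lambda_p(V_k)}\to\infty .
\]
The nonnegative integrand in \eqref{eq:trace} thus tends to $\kappa$ on $H^c$.
Fatou's lemma gives $p\ge\kappa\mu(H^c)$, contrary to the assumption.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bp}}\label{ss:3}
Part (2) uses contamination at the origin, as in \cite{NGT26, T8614}.

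\begin{proof}
\textbf{(1)}
A hyperplane $H$ contains at most $p-1$ points of $\mathrm{X}$, so that
\[
\mu_m(H^c)\ge\frac{n-p+1}{n+m}\ge1-\varepsilon_m-\frac{p-1}{n}>\frac p\kappa .
\]
Since $P_{\mathrm{Z}}\ge\mu_m$ for every $\mathrm{Y}$, Theorem~\ref{thm:ex} gives existence and the bounds \eqref{eq:sand}, with $c$ independent of $\mathrm{Y}$.

\textbf{(2)}
Take $\bm{y}_1=\dots=\bm{y}_m=\bm{0}$.
The integrand in \eqref{eq:trace} is strictly less than $\kappa$, because $\alpha>0$.
A solution for $P_{\mathrm{Z}}$ would give equality in \eqref{eq:trace}, and hence $p<\kappa n/(n+m)=\kappa(1-\varepsilon_m)$.
Thus there is none when $\varepsilon_m\ge1-p/\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:log}}
We insert a matrix logarithm into the trace.
This choice is suggested by differentiation along the curves $t\mapsto A^t$ in the convexity theory of $M$-estimators; see \cite{DPS15}.
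Determinant bounds like \eqref{eq:had} are familiar from rank-one Brascamp--Lieb inequalities \cite{B98}.

\begin{proof}
Put
\[
A\coloneqq I_p+(\alpha V)^{-1},\qquad D\coloneqq\log\det A,\qquad a_i\coloneqq\bm{u}_i^\top A\bm{u}_i,\qquad s_i\coloneqq\alpha a_i\|\bm{x}_i\|^2 .
\]
Then $A\succeq I_p$, $a_i\ge1$, and the assumption on $V$ reads
\begin{equation}\label{eq:super}
V\succeq\frac1{n+m}\sum_{i=1}^n w(s_i)\bm{x}_i\bm{x}_i^\top .
\end{equation}
Consider the positive semidefinite matrix $T\coloneqq\alpha A\log A$.
Since $t\log(1+1/t)\le1$ for $t>0$,
\[
\Tr[TV]=\sum_{j=1}^p\{1+\alpha\lambda_j(V)\}\log\left(1+\frac1{\alpha\lambda_j(V)}\right)\le D+p .
\]
Jensen's inequality for $t\log t$, applied in an eigenbasis of $A$, gives $\bm{u}_i^\top(A\log A)\bm{u}_i\ge a_i\log a_i$, that is, $\bm{x}_i^\top T\bm{x}_i\ge s_i\log a_i$.
Multiplying \eqref{eq:super} by $T$ and taking the trace, we obtain
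\begin{equation}\label{eq:log}
D+p\ge\frac1{n+m}\sum_{i=1}^n\psi(s_i)\log a_i\ge\frac{\beta}{n+m}\sum_{i=1}^n\log\frac{a_i}{\tau}.
\end{equation}
The last step holds term by term: if $a_i\ge\tau$, then $\psi(s_i)\ge\beta$, and otherwise the term on the right is negative.

Relabel the points so that $a_1\le\dots\le a_n$, and let $U\coloneqq(\bm{u}_1,\dots,\bm{u}_p)$.
By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries.
Hence
\begin{equation}\label{eq:had}
\frac pn\sum_{i=1}^n\log a_i\ge\sum_{i=1}^p\log a_i\ge\log\det(U^\top AU)\ge D+\log\Delta .
\end{equation}
Together, \eqref{eq:log} and \eqref{eq:had} give $D+p\ge\theta\{D-\log(\tau^p/\Delta)\}$, and so
\[
D\le\frac{p+\theta\log(\tau^p/\Delta)}{\theta-1}.
\]
The claim follows from $1/\{\alpha\lambda_p(V)\}\le\lambda_1(A)\le\det A=e^D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
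\begin{proof}
If $\varepsilon_m<1-p/\kappa$, then Lemma~\ref{lem:log} allows us to apply Lemma~\ref{lem:red} with $\mu=\mu_m$, and there is no breakdown.
The case $m=0$, which is covered because $\kappa>p$, gives a solution of \eqref{eq:est}.
If $\varepsilon_m\ge1-p/\kappa$, that is, $n+m\ge n\kappa/p$, then breakdown occurs by Theorem~\ref{thm:bp}-(2).
The least such value of $n+m$ is $\lceil n\kappa/p\rceil$.
\end{proof}

\section{Concluding remarks}\label{sec:con}
The breakdown bounds of \cite{NGT26} rest on two facts.
Shrinkage bounds the contribution of each observation from above, and the outliers can be discarded when the estimate is bounded from below.
Discarding them settles the matter at once when the clean observations have weights bounded away from zero, as they do for the estimators in \cite[Theorem~4.2]{TYN23}.
In \eqref{eq:est} these weights may vanish as $V$ degenerates, but the remaining inequality is still strong enough to give the exact AdBP.

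Like the theorems of \cite{NGT26}, our results concern the estimating equation with a fixed shrinkage coefficient and a known center.
They do not cover the trace normalization or the data-driven choice of $\alpha$ used in the numerical experiments of that paper.

\end{document}
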